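\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Ps}{\mathcal P}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Core}{\mathcal C}
\newcommand{\Wal}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}

\begin{document}

\title{\textbf{Core Equivalence with a Social Division of Labour\\ and a Continuum of Commodities}}
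\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove Core equivalence for atomless economies of consumer-producers whose commodities form an arbitrary standard Borel space. Each good may have a single seller, and utility functions need only be measurable, strictly monotone and lower semicontinuous along rays. The usual assumptions of market thickness or substitutability are replaced by three assumptions on integrably bounded production: increasing returns to specialisation, with no joint production of goods outside a countable set; uniform productivity; and replaceability of individual skills. Under these assumptions the competitive equilibria are exactly the feasible allocations that no fully specialised coalition of a prescribed measure $0<\delta<1$ can improve upon.

For productive economies with finitely many goods, this contains the Core equivalence, Structured Core and coalition size theorems of \citet{Gilles2018}. None of the three assumptions can be dropped. In a family of economies where each agent has one special talent, replaceability is both necessary and sufficient for Core equivalence to hold for all preferences.
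\end{abstract}

\begin{description}
\item[Keywords:] Core equivalence; Consumer-producer; Division of labour; Differentiated commodities; Thin markets.
\item[JEL classification:] C71, D41, D51
\end{description}

\section{Specialisation as a source of competition}

\citet[Book I, Chapter 3]{Smith1776} observed that trades become more finely divided as the market grows. An economy with a continuum of agents may therefore have a continuum of trades, each practised by one person. It is not clear that such an economy is competitive, because the only maker of a good looks like a monopolist. The classical test is whether its Core coincides with its set of competitive equilibria.

With finitely many goods, this equivalence is due to \citet{Aumann1964} for exchange and to \citet{Hildenbrand1968} for coalition production. \citet{Schmeidler1972} and \citet{Vind1972} showed that the size of a blocking coalition can be prescribed. \citet{Gilles2018} developed these results for the consumer-producers of \citet{YangNg1993}, who choose what to make as well as what to consume. He also introduced the Structured Core, in which only coalitions of fully specialised agents may block. \citet{Basile2021} add collective goods to that model. More recent work treats superadditive coalitional technologies \citep{LopesTurchick2026} and finite-dimensional economies described by distributions alone \citep{GP2026}.

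With infinitely many goods, negligibility of agents is no longer enough \citep{TourkyYannelis2001}. In separable Banach lattices, equivalence holds under properness-type restrictions on preferences \citep{RY1991}; see \citet{BG2015} for coalition sizes. In the model of differentiated commodities of \citet{MasColell1975}, \citet{OstroyZame1994} proved equivalence when markets are \emph{physically thick}, so that every good has many suppliers, or \emph{economically thick}, so that consumers regard similar goods as close substitutes. They also showed that it can fail otherwise. The most general versions known to us are those of \citet{GP2017}, which weaken the two thickness conditions but still require one of them.

We show that an endogenous division of labour is a third source of competition. The only maker of a good has no market power if others could take up her trade, even if nobody does. Theorem~\ref{thm:main} establishes Core equivalence on any standard Borel space of commodities, with neither kind of thickness. Blocking coalitions can be required to be fully specialised and to have any given measure between zero and one. Preferences are strictly monotone and are subject to no continuity condition except along rays. The substantive hypotheses concern production:
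\begin{itemize}
\item there are increasing returns to specialisation, and a specialist makes at most one good outside a fixed countable set;
\item the economy is uniformly productive;
\item skills are replaceable: what an agent can do, a non-negligible set of her peers can do almost as well.
\end{itemize}

With finitely many goods and closed production sets, the first and third hypotheses are automatic, and the second says that society can produce a strictly positive bundle. We thus recover Theorems 3.4, 3.5 and 4.3 of \citet{Gilles2018} for productive economies. Productivity is not assumed there, but Example~\ref{ex:prod} shows that the equivalence with equilibria can fail without it. Our theorem does not contain the thick market theorems, since an exchange economy with infinitely many goods is never uniformly productive. Nor do we address the existence of equilibria.

Two obstacles arise in the proof. First, Lyapunov's theorem fails, even approximately in norm, for the consumption of a thin market. We instead apply it to the labour needed to fill consumers' orders, after sorting workers into finitely many teams. Second, a separating functional on a space of measures need not be given by a price function. We instead extract wages from it and build prices from costs of production.

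Several ingredients are borrowed. The separation argument follows Aumann and \citet{Hildenbrand1974}, fractional coalitions are those of \citet{Aubin1979}, and the control of coalition size follows Vind. Obtaining an interior point from production goes back to \citet{Debreu1954}; see also \citet{Duffie1986}. The Leontief inverse and the cost recursion come from the non-substitution theorem \citep{Samuelson1951}. The construction of teams uses a duality argument in the manner of \citet{Strassen1965}, and the assignment of tasks within a team is an elementary relative of the results of \citet{Sudakov1979} on couplings with a density.

\subsection*{Outline of the paper}

Section 2 describes the model and the three hypotheses. Section 3 states the equivalence theorem and its consequences for countably many goods. Section 4 shows what goes wrong when a hypothesis is removed. The appendices contain the proofs.

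\section{Economies with many professions}

The set of commodities is a nonempty standard Borel space $K$, for instance a finite set or $[0,1]$. The \emph{commodity space} $M$ consists of the finite signed measures on $K$, with the total variation norm, and the \emph{consumption space} is its positive cone $M_+$. We write $e_k$ for one unit of good $k$, that is, the Dirac measure at $k$. We put $x_k=x(\{k\})$ and, for a bounded Borel function $p$, $p\cdot x=\int p\,dx$. The sublinear functional
\[
N(x)=\|x^+\|
\]
measures the shortage left by a net demand $x$.

We give $M$ the $\sigma$-algebra generated by the maps $x\mapsto x(X)$, for Borel sets $X\subset K$. Then $M$ is standard Borel, and $x\mapsto x^+$ and the norm are measurable \citep[see][]{DubinsFreedman1964}. A measurable map into $M$ is \emph{integrable} if its norm is integrable, and its integral is taken setwise.

\subsection{Consumer-producers and productivity}

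Agents form a complete atomless probability space $(A,\Sigma,\mu)$. Agent $a$ has a utility function $u_a\colon M_+\to\mathbb R$ and a production set $\Ps_a\subset M$, in which inputs are negative. We call $\E=\langle(A,\Sigma,\mu),u,\Ps\rangle$ an \emph{economy} if the following axiom holds.

\begin{axiom}\label{ax:basic}
\leavevmode
\begin{enumerate}
\item The map $(a,x)\mapsto u_a(x)$ is jointly measurable. Each $u_a$ is strictly monotone: $x\ge x'$ and $x\ne x'$ imply $u_a(x)>u_a(x')$. For each $x$, the map $t\mapsto u_a(tx)$ is lower semicontinuous on $(0,\infty)$.
\item Each $\Ps_a$ contains $0$. There is an integrable function $m$ with $\|y^+\|\le m(a)$ for all $a$ and all $y\in\Ps_a$.
\end{enumerate}
\end{axiom}

A \emph{production plan} for a coalition $S\in\Sigma$ is an integrable $g\colon S\to M$ with $g(a)\in\Ps_a$.

\begin{definition}
The economy is \textbf{productive} if there are $r>0$ and a nonempty finite family $\Gs$ of disjoint non-negligible coalitions with the following property. If $0<t\le1$ and $\mu(R\cap G)=t\mu(G)$ for all $G\in\Gs$, then for every $\nu\in M_+$ with $\|\nu\|\le rt$ the coalition $R$ has a production plan $g$ with $\int_Rg\,d\mu\ge\nu$.
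\end{definition}

Thus a cross-section of finitely many groups can deliver any bundle that is small relative to its own size.

\begin{proposition}\label{prop:prod}
\leavevmode
\begin{enumerate}
\item If $K$ is finite, $\E$ is productive if and only if $\int g\,d\mu\gg0$ for some production plan $g$ for $A$.
\item For any $K$, $\E$ is productive if there are a non-negligible coalition $G$, numbers $c>0$ and $0\le\theta<1$, and a measurable $y\colon G\times K\to M_+$ such that $ce_k-y(a,k)\in\Ps_a$ and $\|y(a,k)\|\le\theta c$ for all $a\in G$ and $k\in K$.
\end{enumerate}
\end{proposition}

\subsection{Specialisation and replaceable skills}

Fix a countable, possibly empty, set $K_0\subset K$ of \emph{staples}. The goods in $K_1=K\setminus K_0$ are \emph{differentiated}. There is one profession for each good, and an agent has countably many techniques in each profession.

\begin{definition}\label{def:irspec}
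The economy has \textbf{Increasing Returns to Specialisation (IRSpec)} with respect to measurable maps $z^n\colon A\times K\to M$, $n\in\mathbb N$, if $z^n(a,k)\in\Ps_a$ for all $n,a,k$, and:
\begin{enumerate}
\item the restriction of $z^n(a,k)$ to $K_1\setminus\{k\}$ is nonpositive;
\item for all $a\in A$, $y\in\Ps_a$ and $\eps>0$ there is a probability measure $\sigma$ on $K\times\mathbb N$ with
\[
\int\|z^n(a,k)\|\,d\sigma(k,n)<\infty\qquad\text{and}\qquad N\Big(y-\int z^n(a,k)\,d\sigma(k,n)\Big)<\eps .
\]
\end{enumerate}
\end{definition}

By (a), a member of profession $k$ makes no differentiated good other than $k$. Her inputs and her output of staples are not restricted. By (b), every plan is nearly dominated by an average of specialised ones. The IRSpec property of \citet[Definition 4.1]{Gilles2018} is the case of finitely many goods and a single, single-output technique in each profession.

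\begin{definition}
In an economy with IRSpec, \textbf{skills are replaceable} if for every $B\in\Sigma$, almost every $a\in B$ has the following property: for all $k\in K$, $n\in\mathbb N$ and $\eps>0$,
\[
\mu\big\{b\in B\ \big|\ N\big(z^n(a,k)-z^{n'}(b,k)\big)<\eps\text{ for some }n'\big\}>0 .
\]
\end{definition}

The exceptional null set may depend on $B$ but not on $k$. The condition concerns what agents could do, and not what they do in any allocation.

\begin{proposition}\label{prop:repl}
In an economy with IRSpec, skills are replaceable in each of the following cases:
\begin{enumerate}
\item $K$ is countable;
\item there is a measurable skill index $s$ from $A$ to a separable metric space such that $z^n(a,k)=\zeta^n(s(a),k)$ for all $n,k$ and almost all $a$, where each $\zeta^n(\cdot,k)$ is norm continuous.
\end{enumerate}
\end{proposition}

Case (b) asks for no continuity in $k$ and no uniformity over $k$. It covers every economy with countably many technology types.

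\section{Equilibria and the Structured Core}

An \emph{allocation} $(f,g)$ consists of an integrable $f\colon A\to M_+$ and a production plan $g$ for $A$. It is \emph{feasible} if $\int f\,d\mu\le\int g\,d\mu$.

\paragraph{Competitive equilibria.}
An allocation is a \emph{competitive equilibrium} if $\int f\,d\mu=\int g\,d\mu$ and there is a bounded Borel function $p\colon K\to(0,\infty)$ such that, for almost every $a$, the pair $(f(a),g(a))$ solves
\[
\max\,\{u_a(x)\mid x\in M_+,\ y\in\Ps_a,\ p\cdot x\le p\cdot y\}.
\]
Every good has a positive price, whether or not it is traded. The set of competitive equilibria is $\Wal(\E)$.

\paragraph{The Core.}
An \emph{improvement} on $f$ for a coalition $S$ is an integrable $f'\colon S\to M_+$ with $u_a(f'(a))>u_a(f(a))$ for almost all $a\in S$. A non-negligible coalition $S$ \emph{blocks} $(f,g)$ if it has an improvement $f'$ and a production plan $g'$ with $\int_Sf'\,d\mu\le\int_Sg'\,d\mu$. The \emph{Core} $\Core(\E)$ is the set of feasible allocations that no coalition blocks.

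\paragraph{Structured coalitions.}
Under IRSpec, a production plan $g'$ for $S$ is \emph{specialised} if $g'(a)=z^{n(a)}(a,k(a))$ for measurable maps $k(\cdot)$ and $n(\cdot)$. It is \emph{structured} if, in addition, $\{a\in S\mid k(a)=k\}$ is non-negligible for every staple $k$. The \emph{Structured Core} $\Core^S(\E)$ is the set of feasible allocations that no coalition blocks through a structured plan. We write $\Core^S_\delta(\E)$ for the set of feasible allocations that no coalition of measure exactly $\delta$ blocks in this way.

\subsection{The equivalence theorem}

\begin{theorem}[Core equivalence in thin markets]\label{thm:main}
Let $K$ be a standard Borel space, and let $\E$ be a productive economy with IRSpec in which skills are replaceable. Then for every $0<\delta<1$,
\[
\Core^S_\delta(\E)=\Core^S(\E)=\Core(\E)=\Wal(\E).
\]
\end{theorem}

The proof occupies Appendices \ref{app:pur} and \ref{app:main}.

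To see how thin markets can be, let $A=K=\mathbb R/\mathbb Z$ with Lebesgue measure, and let every agent be able to make one unit of any one good. Put $u_a(x)=\|x\|+\sqrt{x_{a-1/3}\,x_{a+1/3}}$. The theorem applies, although utilities are not weak$^*$ continuous and marginal rates of substitution are unbounded. The price $p\equiv1$ supports $g(a)=e_a$ and $f(a)=\frac12(e_{a-1/3}+e_{a+1/3})$. In this equilibrium every good has one seller and two buyers.

\subsection{Countably many commodities}

When $K$ is countable, all goods can be treated as staples, and the shape of the production sets no longer matters.

\begin{corollary}\label{cor:count}
Let $K$ be countable. Let $\E$ be a productive economy whose production correspondence has norm closed values and a measurable graph.
\begin{enumerate}
\item $\Core(\E)=\Wal(\E)$, and for each $0<\delta<1$ every feasible allocation outside the Core is blocked by a coalition of measure $\delta$.
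\item Suppose that $K=\{1,\dots,\ell\}$ and that every agent has plans $z^1_a,\dots,z^\ell_a\in\Ps_a$, where $k$ is the only positive coordinate of $z^k_a$, with $\Ps_a\subset\mathrm{Conv}\{z^1_a,\dots,z^\ell_a\}-\mathbb R^\ell_+$. Then the coalition in (a) can be taken to consist of $\ell$ non-negligible groups, with the members of group $k$ using $z^k_a$.
\end{enumerate}
\end{corollary}

\section{The limits of Core equivalence}

\subsection{Productivity}

\begin{example}\label{ex:prod}
Let $K=\{1,2,3\}$. Give every agent the utility $\sum_k\sqrt{x_k}$ and the production set
\[
\mathrm{Conv}\{e_1,\ e_2-e_3,\ e_3-e_2\}-\mathbb R^3_+ .
\]
All plans satisfy $y_1\le1$ and $y_2+y_3\le0$. Hence no coalition can consume goods 2 or 3, and $f=g=e_1$ is a Core allocation. At strictly positive prices, however, every agent has a positive income and demands all three goods. So $\Wal(\E)=\varnothing$.
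\end{example}

This economy satisfies all hypotheses of Theorem~\ref{thm:main} except productivity. It also satisfies the stated hypotheses of Theorems 3.5(b) and 4.3 of \citet{Gilles2018}, so those statements need an additional assumption. The gap lies in Lemma B.4 there, which uses a cheaper bundle before income is known to be positive.

\subsection{Joint production}

\begin{example}\label{ex:joint}
Let $K=[0,1]$ and $A=(0,1]$, and let $\lambda$ and $\mu$ be Lebesgue measure on $K$ and $A$. All agents have the techniques $z^1(a,k)=e_k$ and $z^n(a,k)=e_0+\lambda$ for $n\ge2$, with free disposal. Let
\[
u_a(x)=x_0+x_a+\tfrac12x(K\setminus\{0,a\}).
\]
All hypotheses of Theorem~\ref{thm:main} hold except Definition~\ref{def:irspec}(a). Consider $g=e_0+\lambda$ and $f(a)=e_a+h(a)e_0$, where $h=\frac54$ on $(0,\frac12]$ and $h=\frac34$ elsewhere. This allocation is feasible.

Let $S$ be a coalition of measure $s$, which we may take to be Borel. Let $p_S$ equal $1$ on $S\cup\{0\}$ and $\frac12$ elsewhere. Then $u_a(x)\le p_S\cdot x$ for $a\in S$, and $p_S\cdot y\le2-\frac12(1-s)$ for $y\in\Ps_a$. So $S$ can attain a total utility of at most $2s-\frac12s(1-s)$. Under $f$ it has at least $2s-\frac14\min\{s,1-s\}$, which is no smaller. Hence $(f,g)$ is in the Core.

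A supporting price would satisfy $p(a)=p(0)$ almost everywhere, since $a$ consumes both goods and values them equally. Agents in $(0,\frac12]$ would then spend $\frac94p(0)$ out of an income of $2p(0)$. So $(f,g)$ is not an equilibrium.
\end{example}

\subsection{Irreplaceable talents}

Suppose that everybody can make one unit of any good, and two units of the good for which she has a talent. In this family we can say exactly when Core equivalence holds.

\begin{theorem}\label{thm:talent}
Let $A=[0,1]$ with Lebesgue measure, and let $\kappa\colon A\to K$ be Borel. Let $z^n(a,k)=2e_k$ if $k=\kappa(a)$ and $z^n(a,k)=e_k$ otherwise, and let $\Ps_a=\{z^1(a,k)\mid k\in K\}-M_+$. The following are equivalent:
\begin{enumerate}
\item the distribution of $\kappa$ is purely atomic;
\item skills are replaceable;
\item $\Core(\E)=\Wal(\E)$ for all utility functions satisfying Axiom~\ref{ax:basic};
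\item $\Core(\E)=\Wal(\E)$ whenever $u_a(x)=v(a,\cdot)\cdot x$ for a Borel function $v\colon A\times K\to[\frac12,1]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rest}. Every uncountable $K$ admits a map $\kappa$ that violates (a), so replaceability cannot be dropped for any uncountable set of commodities. We do not claim that it is necessary for every technology.

\appendix
\section*{Appendices: Proofs}

We use three standard facts.
\begin{itemize}
\item \emph{Lyapunov's theorem.} Given finitely many finite signed measures $\chi\ll\mu$, a set $B\in\Sigma$ and $c\in[0,1]$, there is $S\subset B$ with $\chi(S)=c\chi(B)$ for all of them.
\item \emph{Measurable selection} \citep[Chapter III]{CV1977}. If $X$ is standard Borel and $\Gamma\subset A\times X$ is product measurable, then the projection of $\Gamma$ on $A$ is in $\Sigma$, and $\Gamma$ contains the graph of a measurable map defined on that projection. If $X$ is Polish, countably many such maps can be chosen whose values are dense in every section.
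\item Every probability measure on a standard Borel space is the image of any given atomless probability measure under some measurable map.
\end{itemize}

\section{From fractional coalitions to coalitions}\label{app:pur}

In this appendix and the next, the hypotheses of Theorem~\ref{thm:main} are in force. For $y\in\Ps_a$ and any $x\in M$ we have
\begin{equation}\label{eq:int}
\|y\|=2\|y^+\|-y(K)\le2m(a)-y(K)\qquad\text{and}\qquad -y(K)\le\|x\|+N(x-y).
\end{equation}
A \emph{mixed plan} for $B\in\Sigma$ is a measurable family $\sigma=(\sigma_a)_{a\in B}$ of probability measures on $K\times\mathbb N$ with $\int_B\int\|z^n(a,k)\|\,d\sigma_a\,d\mu<\infty$. Its mean is $\bar z_\sigma(a)=\int z^n(a,k)\,d\sigma_a$.

\begin{lemma}\label{lem:mixed}
For every production plan $g$ for $B$ and every $\eps>0$ there is a mixed plan $\sigma$ for $B$ with $N(g(a)-\bar z_\sigma(a))<\eps$ on $B$. Moreover, there is a specialised plan $g^0$ for $A$.
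\end{lemma}

\begin{proof}
The pairs $(a,\sigma)$ satisfying Definition~\ref{def:irspec}(b) for $y=g(a)$ form a measurable set with nonempty sections. Take a measurable selection. Averaging the first part of \eqref{eq:int} gives
\[
\int\|z^n(a,k)\|\,d\sigma_a\le2m(a)-\bar z_\sigma(a)(K)\le2m(a)+\|g(a)\|+\eps,
\]
so $\sigma$ is a mixed plan. With $g=0$ and $\eps=1$, this bound shows that each agent has a technique of norm at most $2m(a)+1$. A measurable selection of such techniques gives $g^0$.
\end{proof}

The next lemma is the main step. A fraction $c_j$ of the coalition $B_j$ consumes $f_j$ and works according to $\sigma_j$. The group with index $0$ consumes but is not yet given any work.

\begin{lemma}\label{lem:pur}
Let $B_0,\dots,B_J\in\Sigma$ with $\mu(B_1\cup\dots\cup B_J)>0$, and let $c_0,\dots,c_J\in(0,1]$ satisfy $\sum_jc_j\one_{B_j}\le1$. Let $f_j\colon B_j\to M_+$ be integrable for $j\ge0$, and let $\sigma_j$ be a mixed plan for $B_j$ for $j\ge1$. Put
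\[
\bar x=\sum_{j\ge0}c_j\int_{B_j}f_j\,d\mu,\qquad \bar y=\sum_{j\ge1}c_j\int_{B_j}\bar z_{\sigma_j}\,d\mu,\qquad \xi=\bar x-\bar y .
\]
For every $\eps>0$ there are disjoint coalitions $S_j\subset B_j$ and a specialised plan $g$ for $W=S_1\cup\dots\cup S_J$ such that $\mu(S_j\cap G)=c_j\mu(B_j\cap G)$ for all $j$ and all $G\in\Gs\cup\{A\}$, and
\[
N\Big(\sum_{j\ge0}\int_{S_j}f_j\,d\mu-\int_Wg\,d\mu\Big)<N(\xi)+\eps .
\]
\end{lemma}

\begin{proof}
Let $\Theta=\max_j1/c_j$, $\beta=\sum_{j\ge1}c_j\one_{B_j}$ and $\rho=\beta\mu$. The measure $\gamma=\sum_{j\ge1}c_j\,\mu|_{B_j}\otimes\sigma_j$ on $A\times K\times\mathbb N$ has marginal $\rho$ on $A$.

Call $\tau=(z,k)\in\Omega=M\times K$ a \emph{task}. Let $\lambda$ be the image of $\gamma$ under $(a,k,n)\mapsto(z^n(a,k),k)$. Then $\lambda(\Omega)=\rho(A)$, $\int\|z\|\,d\lambda<\infty$ and $\int z\,d\lambda=\bar y$. The loss from giving task $\tau=(z,k)$ to agent $b$ is
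\[
D(b,\tau)=\min\Big\{N(z-g^0(b)),\ \inf_nN(z-z^n(b,k))\Big\}\le\|z\|+\|g^0(b)\| .
\]

\medskip\noindent\textbf{Step 1: finitely many teams.}
We claim that there are a finite partition $(A_i)$ of $\{\beta>0\}$ into non-negligible sets, and measures $\lambda_i$ with $\sum_i\lambda_i=\lambda$ and $\lambda_i(\Omega)=\rho(A_i)$, such that
\begin{equation}\label{eq:teams}
\int D\,d\pi<\frac{\eps}{4\Theta^2},\qquad\text{where }\pi=\sum_i\frac{\rho|_{A_i}\otimes\lambda_i}{\rho(A_i)} .
\end{equation}
Fix $\eps'>0$ and let $E=\{D<\eps'\}$. For $\varphi\in L^1(\rho\otimes\lambda)$, write $\varphi_A=\int\varphi\,d\lambda$ and $\varphi_\Omega=\int\varphi\,d\rho$. The pairs $(\varphi_A,\varphi_\Omega)$ with $\varphi\ge0$ vanishing off $E$ form a convex cone in $L^1(\rho)\times L^1(\lambda)$. We first show that its closure contains $(1,1)$.

If it does not, separation gives bounded measurable functions $v$ on $A$ and $v'$ on $\Omega$ such that
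\[
\int v\,d\rho+\int v'\,d\lambda<0\qquad\text{and}\qquad v(b)+v'(\tau)\ge0\quad(\rho\otimes\lambda)\text{-a.e.\ on }E .
\]
By Fubini's theorem, for $\lambda$-almost every $\tau$ the second inequality holds for $\rho$-almost every $b$ with $(b,\tau)\in E$. Apply replaceability to the countably many coalitions $\{\beta>0,\ v<t\}$ with $t$ rational. For $\gamma$-almost every $(a,k,n)$, with $\tau=(z^n(a,k),k)$, and for every rational $t>v(a)$, the agents $b$ with $v(b)<t$ and $(b,\tau)\in E$ have positive $\rho$-measure. Hence $t+v'(\tau)>0$, and so $v(a)+v'(\tau)\ge0$. Integrating with respect to $\gamma$ contradicts the first inequality.

Now fix $\eta>0$ and choose $\varphi$ as above with both marginals within $\eta$ of $1$ in $L^1$. Approximate it within $\eta$ by a function $\varphi'=\sum_i\one_{A_i}(b)\varphi_i(\tau)\ge0$, where $(A_i)$ is a finite partition of $\{\beta>0\}$ into non-negligible sets. Put
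\[
\varphi''=\frac{\varphi'}{\max\{1,\varphi'_A\}\,\max\{1,\varphi'_\Omega\}} .
\]
Both marginals of $\varphi''$ are at most $1$, and
\[
\int(\varphi'-\varphi'')\,d(\rho\otimes\lambda)\le\int(\varphi'_A-1)^+d\rho+\int(\varphi'_\Omega-1)^+d\lambda\le4\eta .
\]
So the residual measures $(1-\varphi''_A)\rho$ and $(1-\varphi''_\Omega)\lambda$ have a common mass of at most $6\eta$. If that mass is positive, divide their product by it and add the result to $\varphi''(\rho\otimes\lambda)$. We obtain a measure $\pi$ with marginals $\rho$ and $\lambda$ and with $\pi(E^c)\le7\eta$. Its density depends on $b$ only through the cell $A_i$, so it has the form in \eqref{eq:teams}. Finally,
\[
\int D\,d\pi\le\eps'\rho(A)+\int_{E^c}\big(\|z\|+\|g^0(b)\|\big)\,d\pi .
\]
The last integral tends to $0$ with $\eta$, because the marginals of $\pi$ are fixed and both terms are integrable. Taking $\eps'$ and $\eta$ small proves the claim.

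\medskip\noindent\textbf{Step 2: production to order.}
We show how to adjust the tasks to the demand of arbitrary subcoalitions $S_j\subset B_j$. For $\tau=(z,k)$ let $q(\tau)=\max\{z_k,0\}$ if $k\in K_1$, and $q(\tau)=0$ otherwise. Let $\Omega_1=\{q>0\}$. By Definition~\ref{def:irspec}(a), $z=qe_k-z^-$ on $K_1$ for $\lambda$-almost every task. Define the measure $\psi=(\int qe_k\,d\lambda+\xi^+)|_{K_1}$. Since $\bar x\le\bar y+\xi^+$,
\begin{equation}\label{eq:balance}
\bar x+\int z^-\,d\lambda\le\psi\qquad\text{on }K_1 .
\end{equation}
The image of $\lambda|_{\Omega_1}$ under $(z,k)\mapsto k$ is absolutely continuous with respect to $\psi$. We may therefore define a positive linear operator $T$ on $L^\infty(\psi)$ by
\[
(TH)\,\psi=\Big(\int_{\Omega_1}H(k)\,z^-\,d\lambda\Big)\Big|_{K_1}.
\]
It commutes with bounded monotone limits. For $B\subset B_j$ let $F_j(B)$ be the $\psi$-density of $(\int_Bf_j\,d\mu)|_{K_1}$, and let $\bar F=\sum_jc_jF_j(B_j)$. By \eqref{eq:balance}, $\bar F+T1\le1$. By induction on the partial sums, $\bar L=\sum_{i\ge0}T^i\bar F\le1$. Put $L_j(B)=\sum_{i\ge0}T^iF_j(B)$. Then $L_j$ is countably additive, vanishes on $\mu$-null sets, and satisfies $\sum_jc_jL_j(B_j)=\bar L$.

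Given $S_j\subset B_j$, define
\[
H=1-\bar L+\sum_jL_j(S_j),\qquad h(z,k)=\begin{cases}H(k)&\text{on }\Omega_1,\\ 1&\text{off }\Omega_1.\end{cases}
\]
Then $0\le H\le\Theta$ and $(I-T)(H-1)=\sum_jF_j(S_j)-\bar F$. Let $x'=\sum_j\int_{S_j}f_j\,d\mu$ and $y'=\int hz\,d\lambda$. On $K_1$ we have
\[
y'-\bar y=(H-1)(\psi-\xi^+)-\big(T(H-1)\big)\psi=x'-\bar x-(H-1)\xi^+ ,
\]
and therefore
\begin{equation}\label{eq:K1}
x'-y'=\xi+(H-1)\xi^+\le H\xi^+\qquad\text{on }K_1 .
\end{equation}

\medskip\noindent\textbf{Step 3: choosing the members.}
Choose a finite $X\subset K_0$ with $\Theta(\bar x+\int|z|\,d\lambda)(K_0\setminus X)<\eps/2$. Let $\mathcal X$ be the finite family of signed measures on $K_1$ consisting of $\xi^+|_{K_1}$ and the images under $(z,k)\mapsto k$ of $\lambda_i|_{\Omega_1}$ and of $z_{k'}\lambda|_{\Omega_1}$, for all $i$ and all $k'\in X$. All of these are absolutely continuous with respect to $\psi$. Consider the finitely many set functions
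\[
\mu(B\cap A_i),\qquad\mu(B\cap G),\qquad\int_{B\cap B_j}f_j(a)_{k'}\,d\mu,\qquad\int L_j(B\cap B_j)\,d\chi
\]
of $B\in\Sigma$, where $G\in\Gs\cup\{A\}$, $k'\in X$ and $\chi\in\mathcal X$. They are finite signed measures that vanish on $\mu$-null sets. Apply Lyapunov's theorem repeatedly within each atom of the algebra generated by $B_0,\dots,B_J$. Since $\sum_jc_j\one_{B_j}\le1$, this gives disjoint $S_j\subset B_j$ such that each of these measures takes on $S_j$ exactly $c_j$ times its value on $B_j$.

It follows that $\int(H-1)\,d\chi=0$ for every $\chi\in\mathcal X$. Consequently
\begin{equation}\label{eq:mass}
\mu(W\cap A_i)=\rho(A_i)=\int h\,d\lambda_i\qquad\text{for all }i,
\end{equation}
and $\int_{K_1}H\,d\xi^+=\xi^+(K_1)$, and $x'-y'=\xi$ on $X$. On $K_0\setminus X$ we use $x'\le\Theta\bar x$ and $h\le\Theta$. Together with \eqref{eq:K1}, this gives
\begin{equation}\label{eq:half}
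N(x'-y')<N(\xi)+\eps/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: assigning the tasks.}
Let $W_i=W\cap A_i$; these sets partition $W$. By \eqref{eq:mass}, $\mu|_{W_i}$ and $h\lambda_i$ both have mass $\rho(A_i)$. Take $U_i\colon W_i\to[0,1)$ carrying $\mu|_{W_i}/\rho(A_i)$ to Lebesgue measure, and a Borel map $V_i\colon[0,1)\to\Omega$ carrying Lebesgue measure to $h\lambda_i/\rho(A_i)$. For $s\in[0,1)$, give agent $b\in W_i$ the task
\[
\tau^s(b)=V_i\big((U_i(b)+s)\bmod1\big).
\]
For every $s$, the image of $\mu|_W$ under $\tau^s$ is $h\lambda$. Since $\mu|_{W_i}\le\Theta\rho|_{A_i}$ and $h\le\Theta$, inequality \eqref{eq:teams} gives
\[
\int_0^1\!\!\int_WD(b,\tau^s(b))\,d\mu\,ds=\sum_i\frac1{\rho(A_i)}\int_{W_i}\int hD\,d\lambda_i\,d\mu\le\Theta^2\int D\,d\pi<\frac\eps4 .
\]
Fix $s$ for which the inner integral on the left is below $\eps/4$, and write $\tau^s(b)=(z(b),k(b))$. Let $g(b)$ be the first entry of the list $g^0(b),z^1(b,k(b)),z^2(b,k(b)),\dots$ for which $N(z(b)-g(b))<D(b,\tau^s(b))+\eps/4$. Then $g$ is measurable, and it is integrable by \eqref{eq:int}, so it is a specialised plan. As $\int_Wz(b)\,d\mu=y'$, we get $N(y'-\int_Wg\,d\mu)<\eps/2$. Adding \eqref{eq:half} completes the proof.
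\end{proof}

The remaining shortage will be covered exactly by a reserve of workers.

\begin{lemma}\label{lem:reserve}
Let $0<t\le1$ and $\mu(R\cap G)=t\mu(G)$ for all $G\in\Gs$. If $\nu\in M_+$ and $\|\nu\|\le rt/2$, then $R$ has a specialised plan $g$ with $\int_Rg\,d\mu\ge\nu$.
\end{lemma}

\begin{proof}
Partition $R$ into $R_1,R_2,\dots$ with $\mu(R_i\cap G)=t2^{-i}\mu(G)$ for all $G\in\Gs$. Put $\nu_1=\nu$, and suppose that $\nu_i\in M_+$ has norm at most $rt2^{-i}$. By productivity, $R_i$ has a plan whose integral dominates $\nu_i$. Approximate it by a mixed plan using Lemma~\ref{lem:mixed}. Then apply Lemma~\ref{lem:pur} with $J=1$, $B_0=\varnothing$, $B_1=R_i$, $c_1=1$ and $f_1=\nu_i/\mu(R_i)$. This gives a specialised plan $g$ for $R_i$, completed by $g^0$ on a null set, such that $\nu_{i+1}=(\nu_i-\int_{R_i}g\,d\mu)^+$ has norm at most $rt2^{-i-1}$.

We have $\int_{R_i}g\,d\mu\ge\nu_i-\nu_{i+1}$. By \eqref{eq:int}, $\int_{R_i}\|g\|\,d\mu\le2\int_{R_i}m\,d\mu+\|\nu_{i+1}\|$, so $g$ is integrable on $R$. Summing over $i$ gives $\int_Rg\,d\mu\ge\nu$.
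\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

At an equilibrium with price $p$, an improvement $f'$ and a production plan $g'$ for $S$ satisfy $p\cdot f'(a)>p\cdot g'(a)$ almost everywhere on $S$. So $S$ cannot block, and
\[
\Wal(\E)\subset\Core(\E)\subset\Core^S(\E)\subset\Core^S_\delta(\E).
\]
From now on fix $(f,g)\in\Core^S_\delta(\E)$. We show that it is an equilibrium.

\subsection{Wages}

Fix a nonzero $x^\circ\in M_+$ with $\|x^\circ\|<r/2$, and let $v=\int f\,d\mu+x^\circ$. Let $C$ be the convex cone, including $0$, generated by the vectors $\int_B(f'-\bar z_\sigma)\,d\mu$, where $B$ is non-negligible, $f'$ is an improvement for $B$, and $\sigma$ is a mixed plan for $B$.

\begin{lemma}\label{lem:cone}
$N(v+\xi)\ge r/2$ for all $\xi\in C$.
\end{lemma}

\begin{proof}
Suppose that $N(v+\xi)<r/2$, where $\xi=\sum_{j=1}^{J-1}c_j\int_{B_j}(f_j-\bar z_{\sigma_j})\,d\mu$ with $c_j>0$. Put $\alpha=1+\sum_jc_j\one_{B_j}$. Choose $s>0$ with $s\max\alpha<\min\{\delta,1-\delta\}$, and let $t=\delta-s\int\alpha\,d\mu$. Then $t>0$ and $s\alpha+t\le1$. For $\eta>0$ consider the following groups:
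\begin{itemize}
\item $B_0=A$, with weight $s$ and consumption $f+x^\circ$;
\item $B_j$ for $1\le j<J$, with weight $sc_j$, consumption $f_j$ and mixed plan $\sigma_j$;
\item $B_J=A$, with weight $t$, consumption $f+\eta x^\circ$, and a mixed plan $\sigma_J$ with $N(g(a)-\bar z_{\sigma_J}(a))<\eta$.
\end{itemize}
All these consumption plans are improvements. Since $(f,g)$ is feasible, their combined net demand has shortage at most $sN(v+\xi)+t\eta(\|x^\circ\|+1)$. This is below $rs/2$ for small $\eta$.

Lemma~\ref{lem:pur} now gives a coalition $S=S_0\cup W$ of measure $s\int\alpha\,d\mu+t=\delta$, an improvement $f'$ for $S$, and a specialised plan $g'$ for $W$, such that
\begin{equation}\label{eq:slack}
N\Big(\int_Sf'\,d\mu-\int_Wg'\,d\mu\Big)<\frac{rs}2,\qquad\mu(S_0\cap G)=s\mu(G)\quad\text{for all }G\in\Gs .
\end{equation}
Choose disjoint non-negligible sets $Y_k\subset W$, one for each staple $k$, and let the members of $Y_k$ switch to $z^1(a,k)$. The sum $\sum_k\int_{Y_k}(\|z^1(a,k)\|+\|g'(a)\|)\,d\mu$ can be made arbitrarily small, so we may do this while preserving \eqref{eq:slack}. By Lemma~\ref{lem:reserve}, $S_0$ has a specialised plan that covers the shortage in \eqref{eq:slack}. Hence $S$ blocks $(f,g)$ through a structured plan, a contradiction.
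\end{proof}

\begin{lemma}\label{lem:wage}
There are a linear functional $\Phi\le N$ on $M$ and an integrable $w\colon A\to[0,\infty)$ with $\int w\,d\mu>0$ such that, for every $B\in\Sigma$:
\begin{enumerate}
\item $\Phi(\int_B\beta\bar z_\sigma\,d\mu)\le\int_B\beta w\,d\mu$ for every mixed plan $\sigma$ for $B$ and every bounded measurable $\beta\ge0$;
\item $\Phi(\int_Bf'\,d\mu)\ge\int_Bw\,d\mu$ for every improvement $f'$ for $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functional $\widetilde N(x)=\inf_{\xi\in C}N(x+\xi)$ is sublinear, with $0\le\widetilde N\le N$. By the Hahn--Banach theorem and Lemma~\ref{lem:cone}, there is a linear $\Phi\le\widetilde N$ with $\Phi(v)=\widetilde N(v)\ge r/2$. As $\Phi\le N$, it is positive and has norm at most $1$. As $\widetilde N(-\xi)=0$ for $\xi\in C$, it is nonnegative on $C$.

The additive set function $B\mapsto\Phi(\int_Bf\,d\mu)$ lies between $0$ and $\int_B\|f\|\,d\mu$. It therefore has a density $w\ge0$, and $\int w\,d\mu=\Phi(v)-\Phi(x^\circ)>0$.

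Using the improvement $f+\eta x^\circ$ and letting $\eta\to0$ gives (a) for $\beta=1$. Applied to subsets of $B$, this gives (a) for simple $\beta$, and uniform approximation gives the general case.

By (a) and Lemma~\ref{lem:mixed}, $\Phi(\int_Bg\,d\mu)\le\int_Bw\,d\mu$ for all $B$. Feasibility gives the reverse inequality for $B=A$, so equality holds for all $B$. For an improvement $f'$ and the mixed plan of Lemma~\ref{lem:mixed},
\[
\Phi\Big(\int_Bf'\,d\mu\Big)\ge\Phi\Big(\int_B\bar z_\sigma\,d\mu\Big)\ge\Phi\Big(\int_Bg\,d\mu\Big)-\eps=\int_Bw\,d\mu-\eps .
\]
Letting $\eps\to0$ proves (b).
\end{proof}

\subsection{Prices}

Call a Borel function $p\colon K\to[0,1]$ \emph{admissible} if $p(k)=\Phi(e_k)$ for all staples $k$ and $\Phi(\nu)\le p\cdot\nu$ for all $\nu\in M_+$. By norm continuity, such a $p$ represents $\Phi$ on the measures concentrated on $K_0$. Hence
\begin{equation}\label{eq:adm}
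p\cdot x\le\Phi(x)\qquad\text{whenever $p$ is admissible and $x\le0$ on }K_1 .
\end{equation}

\begin{lemma}\label{lem:price}
There is an admissible $p$ such that, for almost every $a$, we have $p\cdot y\le w(a)$ for all $y\in\Ps_a$.
\end{lemma}

\begin{proof}
Let $q^n(a,k)=\max\{z^n(a,k)_k,0\}$ for $k\in K_1$, and $q^n(a,k)=0$ for $k\in K_0$. Then $z^n(a,k)-q^n(a,k)e_k\le0$ on $K_1$. For admissible $p$ define the unit cost
\[
c^n_p(a,k)=\frac{w(a)-p\cdot\big(z^n(a,k)-q^n(a,k)e_k\big)}{q^n(a,k)}
\]
if $q^n(a,k)>0$, and $c_p^n(a,k)=+\infty$ otherwise. Put
\[
\hat p(k)=\inf_n\ \operatorname*{ess\,inf}_{a\in A}\ c^n_p(a,k).
\]
This function is Borel by Fubini's theorem, and it equals $+\infty$ on $K_0$.

\medskip\noindent\textbf{Step 1: $\min\{p,\hat p\}$ is admissible.}
We claim that for every real $c$,
\begin{equation}\label{eq:cost}
\Phi(\nu)\le c\|\nu\|\qquad\text{for all $\nu\in M_+$ concentrated on }\{\hat p<c\}.
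\end{equation}
For $n,L\in\mathbb N$ let
\[
A_k=\{a\mid c^n_p(a,k)<c,\ q^n(a,k)\ge1/L,\ \|z^n(a,k)\|\le L\},\qquad X_{n,L}=\{k\mid\mu(A_k)\ge1/L\}.
\]
The countably many Borel sets $X_{n,L}$ cover $\{\hat p<c\}$. By norm continuity of $\Phi$, we may assume that $\nu$ is concentrated on one of them. For $k\in X_{n,L}$ put
\[
\varphi(a,k)=\frac{\one_{A_k}(a)}{\int_{A_k}q^n(b,k)\,d\mu(b)}\le L^2,
\]
and let $\gamma=\varphi(\mu\otimes\nu)$. Then $\int q^ne_k\,d\gamma=\nu$, so $\int z^n\,d\gamma=\nu+x$ with $x=\int(z^n-q^ne_k)\,d\gamma\le0$ on $K_1$.

The marginal of $\gamma$ on $A$ has the bounded density $\beta(a)=\int\varphi(a,k)\,d\nu(k)$. On $\{\beta>0\}$, the measures $\varphi(a,\cdot)\nu/\beta(a)$, used with technique $n$, form a mixed plan. Lemma~\ref{lem:wage}(a) therefore gives $\Phi(\nu+x)\le\int w\,d\gamma$. By \eqref{eq:adm},
\[
\Phi(\nu)\le\int w\,d\gamma-p\cdot x=\int q^nc^n_p\,d\gamma\le c\|\nu\| .
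\]
This proves \eqref{eq:cost}.

Taking $\nu=e_k$ shows that $\hat p\ge0$. For general $\nu\in M_+$ and $\eta>0$, split $K$ into $\{\hat p\ge p\}$ and the sets $\{\hat p<p,\ j\eta\le\hat p<(j+1)\eta\}$, $j\ge0$. Use admissibility of $p$ on the first set and \eqref{eq:cost} on the others. This gives $\Phi(\nu)\le\min\{p,\hat p\}\cdot\nu+\eta\|\nu\|$, and Step 1 follows.

\medskip\noindent\textbf{Step 2: one profession at a time.}
Let $p_0(k)=\Phi(e_k)$ on $K_0$ and $p_0=1$ on $K_1$. This function is admissible. Put $p_{i+1}=\min\{p_i,\hat p_i\}$ and $p=\lim_ip_i$. By dominated convergence, $p$ is admissible and $c^n_{p_i}\to c^n_p$ pointwise.

Fix $k$ and $n$. For almost every $a$ we have $p(k)\le p_{i+1}(k)\le c^n_{p_i}(a,k)$ for all $i$, and hence $p(k)\le c^n_p(a,k)$. Where $q^n(a,k)>0$, this says that
\begin{equation}\label{eq:profit}
p\cdot z^n(a,k)\le w(a).
\end{equation}
Next let $B$ be the set of agents for whom $q^n(a,k)=0$, $\|z^n(a,k)\|\le L$ and \eqref{eq:profit} fails. By \eqref{eq:adm} and Lemma~\ref{lem:wage}(a), $p\cdot\int_Bz^n(a,k)\,d\mu\le\int_Bw\,d\mu$, so $B$ is null. As $L$ is arbitrary, for each $k$ there is a null set $Z_k$ outside which \eqref{eq:profit} holds for all $n$.

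\medskip\noindent\textbf{Step 3: all professions at once.}
Apply replaceability to the coalitions $\{w<t\}$ with $t$ rational, and let $a$ lie outside the countably many exceptional null sets. Fix $k$, $n$, $\eps>0$ and a rational $t>w(a)$. There are an agent $b\notin Z_k$ with $w(b)<t$ and an index $n'$ with $N(z^n(a,k)-z^{n'}(b,k))<\eps$. Since $0\le p\le1$,
\[
p\cdot z^n(a,k)\le p\cdot z^{n'}(b,k)+\eps\le w(b)+\eps<t+\eps .
\]
So \eqref{eq:profit} holds at $a$ for all $k$ and $n$. By Definition~\ref{def:irspec}(b), $p\cdot y\le w(a)$ for all $y\in\Ps_a$.
\end{proof}

\subsection{Conclusion of the proof}

Let $p$ be as in Lemma~\ref{lem:price}. We claim that for almost every $a$ and all $x\in M_+$,
\begin{equation}\label{eq:quasi}
u_a(x)>u_a(f(a))\quad\text{implies}\quad p\cdot x\ge w(a).
\end{equation}
The pairs $(a,x)$ violating \eqref{eq:quasi} form a measurable set. If its projection were non-negligible, measurable selection would give a non-negligible $B$ and a bounded improvement $f'$ for $B$ with $p\cdot f'(a)<w(a)$ on $B$. Then $\Phi(\int_Bf'\,d\mu)\le p\cdot\int_Bf'\,d\mu<\int_Bw\,d\mu$, contrary to Lemma~\ref{lem:wage}(b).

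Apply \eqref{eq:quasi} to $f(a)+\eta x^\circ$ and let $\eta\to0$. With Lemma~\ref{lem:price}, this gives $p\cdot f(a)\ge w(a)\ge p\cdot g(a)$ almost everywhere. By feasibility,
\[
p\cdot f(a)=w(a)=p\cdot g(a)=\max p\cdot\Ps_a\qquad\text{for almost every }a .
\]
Discard the null set on which this or \eqref{eq:quasi} fails.

Suppose that $w(a)>0$, $p\cdot x\le w(a)$ and $u_a(x)>u_a(f(a))$. By lower semicontinuity along rays, $tx$ is still preferred to $f(a)$ for some $t<1$, and it costs less than $w(a)$. This contradicts \eqref{eq:quasi}. So $(f(a),g(a))$ is optimal whenever $w(a)>0$.

Such agents exist because $\int w\,d\mu>0$. If $p(k)=0$ for some $k$, any of them could afford the preferred bundle $f(a)+e_k$. Hence $p>0$ everywhere. An agent with $w(a)=0$ can then afford only $0=f(a)$, so her choice is optimal too.

Finally, $\int g\,d\mu-\int f\,d\mu$ is a nonnegative measure of value zero at the strictly positive price $p$, so it vanishes. Thus $(f,g)\in\Wal(\E)$. \qed

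\section{Proofs of the remaining results}\label{app:rest}

\begin{proof}[Proof of Proposition \ref{prop:prod}]
(a) Let $e=(1,\dots,1)$. Necessity follows by taking $t=1$, $R=A$ and $\nu=re/\|e\|$. Conversely, suppose that $\int g\,d\mu\ge2re$ with $r>0$. Round $g$ down to a fine grid on a set of large measure on which it is bounded. This gives finitely many disjoint non-negligible coalitions $G$ and vectors $y_G$ with $g\ge y_G$ on $G$ and $\sum_G\mu(G)y_G\ge re$. A coalition containing the fraction $t$ of each $G$ uses $g$ on these sets and $0$ elsewhere. It produces at least $rte$, which dominates every $\nu\in M_+$ with $\|\nu\|\le rt$.

(b) Take $\Gs=\{G\}$ and $r=(1-\theta)c\mu(G)$. Let $\mu(R\cap G)=t\mu(G)$ and $\|\nu\|\le rt$, and put $\nu_1=\nu$. Given $\nu_i$, take a subset of $R\cap G$ of measure $\|\nu_i\|/c$, disjoint from the earlier ones. Assign goods to its members so that its gross output is $\nu_i$. It uses inputs $\nu_{i+1}$ with $\|\nu_{i+1}\|\le\theta\|\nu_i\|$. The total measure needed is at most $\|\nu\|/((1-\theta)c)\le t\mu(G)$. The other members choose $0$, and the net output is $\sum_i(\nu_i-\nu_{i+1})=\nu$.
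\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repl}]
(a) The space $M=\ell^1(K)$ is separable. For $k\in K$ and a ball $O$ from a countable base, consider the set of $b\in B$ with $z^n(b,k)\in O$ for some $n$. Remove from $B$ those of these countably many sets that are null. Every remaining agent has the required property.

(b) For almost every $a\in B$, each neighbourhood of $s(a)$ contains $s(b)$ for a non-negligible set of $b\in B$, because the index space has a countable base. For such $a$, continuity of $\zeta^n(\cdot,k)$ gives the required property with $n'=n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
Take $K_0=K$, so that Definition~\ref{def:irspec}(a) is vacuous. For (a), choose measurable selections $g_n$ whose values are dense in each $\Ps_a$, and put $z^n(a,k)=g_n(a)$. Then IRSpec holds, skills are replaceable by Proposition~\ref{prop:repl}(a), and Theorem~\ref{thm:main} applies.

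For (b), note that every plan in $\Ps_a$ that maximises the $k$-th coordinate is dominated by $z^k_a$. So $z^k_a$ is the unique maximiser of the sum of the coordinates among these plans. By the projection and selection theorems it is measurable in $a$. Apply Theorem~\ref{thm:main} with $z^n(a,k)=z^k_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:talent}]
These economies have IRSpec with $K_0=\varnothing$, and they are productive by Proposition~\ref{prop:prod}(b). Under (a) there are countably many technology types outside a null set, so (b) follows from Proposition~\ref{prop:repl}(b). Theorem~\ref{thm:main} shows that (b) implies (c), and (c) clearly implies (d).

Suppose that (a) fails. Choose a Borel set $X\subset K$ on which the distribution of $\kappa$ restricts to an atomless measure $\nu$ of mass $d\in(0,\frac13]$. Let $\bar x$ be the distribution of $\kappa$ conditional on $K\setminus X$. Call the members of $A_X=\kappa^{-1}(X)$ sellers, and choose a Borel set of buyers $B\subset A\setminus A_X$ of measure $2d$. Atomless standard Borel spaces of equal finite mass are isomorphic \citep[Theorem 17.41]{Kechris1995}, so there is a Borel bijection $\iota\colon B\to X$ carrying $\mu|_B$ to $2\nu$.

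Let $v(a,k)=1$ if $k\notin X$, or if $a\in B$ and $k=\iota(a)$. Let $v(a,k)=\frac12$ otherwise. Put $g(a)=2e_{\kappa(a)}$ and
\[
f(a)=\begin{cases}\bar x&a\in A_X,\\ e_{\iota(a)}+\frac32\bar x&a\in B,\\ 2\bar x&\text{otherwise}.\end{cases}
\]
Both $f$ and $g$ integrate to $2\nu+2(1-d)\bar x$. The utilities in the three cases are $1$, $\frac52$ and $2$.

Let $S$ be a coalition, which we may take to be Borel. Let $p_S$ equal $1$ on $(K\setminus X)\cup\iota(S\cap B)$ and $\frac12$ elsewhere. Then $u_a(x)\le p_S\cdot x$ for $a\in S$. At the price $p_S$ nobody earns more than $2$, and a seller earns at most $1$ unless $\kappa(a)\in\iota(S\cap B)$. The total utility that $S$ can attain is therefore at most
\[
2\mu(S\setminus A_X)+\mu(S\cap A_X)+\nu\big(\iota(S\cap B)\big).
\]
Since $\nu(\iota(S\cap B))=\frac12\mu(S\cap B)$, this bound equals $\int_Su_a(f(a))\,d\mu$. Hence $(f,g)$ is in the Core.

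Suppose that a price $p$ supports $(f,g)$. A buyer consumes both $e_{\iota(a)}$ and $\bar x$, each of which yields one unit of utility. So $p(\iota(a))=p\cdot\bar x$ for almost every buyer, that is, $p=p\cdot\bar x$ holds $\nu$-almost everywhere. Almost every seller can then afford $2\bar x$, which she prefers to $f(a)$. This contradiction shows that (d) fails.
\end{proof}

\end{document}
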